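# Learning to Switch Across a Population of Teams: A Characterization of Polynomial Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching policy has little time to adapt to any one team, so experience must be carried from team to team. We study this problem when each team has one of $M$ hidden types and is observed for $K$ episodes. The types come from an arbitrary model class and need not be separated or identifiable. Among classes of polynomial metric entropy, we determine exactly when polynomially many teams suffice to learn near-optimal policies for all costs. The answer is a property of single episodes: a decoupling coefficient, taken modulo low rank, must be polynomial. If it is, Bayes-optimal adaptive policies can be learned for every $K\ge2$, from a number of teams polynomial in both $M$ and $K$. If it is not, no fixed $K$ allows even single-episode policies to be learned from polynomially many teams. We prove that the coefficient is polynomial for semi-Markovian agents, for agents with revealing hidden memory, for low-rank environments with unknown features, and for continuous Gaussian dynamics. It can be exponential for a class in which every single team is easy to learn.

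## 1 Introduction

A system that shares control between humans and machines needs a rule for deciding who acts. Balazadeh et al. (2022) modeled this problem as a 2-layer Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and agents $\mathcal D$. One of their aims was to personalize switching for a large number of drivers. For $N$ teams, each observed for $K$ episodes of length $L$, with $T=KL$, they proved the regret bound

$$\tilde O\big(L|\mathcal S|\sqrt{|\mathcal A|NT}+NL\sqrt{|\mathcal A||\mathcal S||\mathcal D|T}\big).$$

The second term is the price of learning every team from scratch. It is informative only if every team is observed for a long time. They also left open the cases of semi-Markovian agents and of continuous states.

We ask when many short interactions with different teams can replace long interactions with each. We assume that the population consists of $M$ unknown types, and we compete with the best adaptive policy that knows the population. There are three obstacles.

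— *Hidden types.* A few episodes reveal neither the type of a team nor the list of types. Teams cannot be clustered.

— *Adaptive policies.* An optimal policy infers the type as it acts, so it depends on the whole history. Populations that agree under all policies tried so far may disagree under the next one.

— *General agents and environments.* Without a finite observed Markov state, there is no table of transition probabilities on which to build confidence sets.

We introduce a coefficient $\kappa(r,\varepsilon)$ of the class of possible types. It involves only one episode and does not refer to $K$. We then prove the following.

1. For every class and every $K\ge2$, the number of teams needed is polynomial in $\kappa$, $M$, $K$, $1/\varepsilon$ and the metric entropy (Theorem 3).
2. For every class and every fixed $K\ge1$, the number of teams needed is at least $\kappa$, up to polynomial factors and changes of parameters. This holds even for learning single-episode policies (Theorem 4).
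3. The coefficient is polynomial for broad classes of non-Markovian agents and of large or continuous environments (Theorem 6).

The first two results make an apparently weak goal equivalent to a much stronger one (Corollary 5). If single-episode policies can be learned with *some* fixed number of episodes per team, then two episodes already suffice, and Bayes-optimal personalization can be learned for *every* $K\ge2$.

Nothing in the proofs requires the decisions to be agents. The results therefore apply to latent MDPs, to mixtures of partially observable MDPs (POMDPs), and to meta-reinforcement learning with an unknown finitely supported prior. They are statistical results. Our algorithm is not computationally efficient, and the exponents are large and not optimized.

## 2 Related work

**Latent MDPs.** With one episode per draw, tabular latent MDPs need a number of samples exponential in $M$ (Kwon et al., 2021). Kwon et al. (2024) give an upper bound that is also exponential in $M$. For latent bandits with $A$ arms and $K$ pulls per user, Kwon et al. (2022) obtain $\mathrm{poly}(A)+\mathrm{poly}(M,K)^{\min\{M,K\}}$. Published bounds polynomial in $M$ rely on further assumptions, such as separation (Brunskill and Li, 2013; Kausik et al., 2023; Chen et al., 2024) or tests that reveal the type (Zhan et al., 2022). These works are the closest to ours. They treat particular classes, whereas we give a necessary and sufficient condition for general ones.

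**Complexity measures.** Our coefficient is inspired by the information ratio (Russo and Van Roy, 2016), the decoupling coefficient (Zhang, 2022), and the decision-estimation coefficient and its model-estimation variant (Foster et al., 2021; Chen et al., 2022). Those measures can be applied to the class of all $K$-episode mixtures, but evaluating them there is the difficulty. Theorem 2 reduces this kind of question to one about single episodes of single types. The condition that emerges resembles matrix rigidity (Valiant, 1977).

**Grouped samples.** Identifying a mixture of $M$ arbitrary distributions takes $2M-1$ samples per group (Rabani et al., 2014; Vandermeulen and Scott, 2019). Using pairs to estimate the span of the components is standard (Rabani et al., 2014; Kausik et al., 2023). We use this idea, but need one span that is valid under all policies.

**Techniques.** We borrow maximal volume arguments (Goreinov and Tyrtyshnikov, 2001; Awerbuch and Kleinberg, 2008), exponential weights, Scheffé tests (Devroye and Lugosi, 2001), and moment matching. Our induction over episodes is analogous to flat extension of moment matrices (Curto and Fialkow, 1996). The examples build on coverability (Xie et al., 2023), observable operators for revealing POMDPs (Liu et al.,  2022, 2023), the nonlinear regulators of Kakade et al. (2020), and Stein's characterization of the normal law.

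## 3 Switching Control in a Population of Teams

Let $\mathcal D$ be finite, with $D=|\mathcal D|\ge2$. Let $\mathcal S$ and $\mathcal A$ be countable or Euclidean. Every episode starts from the same state. At step $t\le L$, the learner gives control to an agent $d_t$ and observes $y_t=(a_t,s_{t+1})$.

A *type* $\nu$ specifies the density $p_\nu(y\mid h,d)$ of the next observation, given the decision $d$ and the history $h$ of the current episode. In a 2-layer MDP, this is $p_{\nu,d}(a\mid s)\,p(s'\mid s,a)$. We allow any dependence on $h$. The learner knows a class $\mathcal V$ of possible types. The likelihood of a trajectory or of a prefix is $P_\nu(\tau)=\prod_t p_\nu(y_t\mid h_t,d_t)$.

A *population* $\theta$ is a finitely supported distribution on $\mathcal V$. The true population $\theta^*$ has at most $M$ atoms. Teams arrive one after another, with independent hidden types drawn from $\theta^*$. Each keeps its type for $K$ episodes. The likelihood of $t$ episodes is

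$$P_\nu^t=P_\nu^{\otimes t}\ \text{ for a type},\qquad G^t_\theta=\sum_\nu\theta(\nu)P_\nu^t\ \text{ for a population}.$$

We write $G_\theta=G_\theta^K$.

A *$t$-episode policy* $\sigma$ maps everything seen of a team to the next decision. Policies are deterministic and measurable unless stated otherwise, and $\pi$ denotes a single-episode policy. For a function $u$ of $t$ trajectories, let $\int_\sigma u$ be its sum or integral over all observations, with the decisions filled in by $\sigma$. Put

$$\|u\|_\sigma=\int_\sigma|u|,\qquad \|u\|=\sup_\sigma\|u\|_\sigma .$$

For a finite mixture of policies, $\|u\|_\sigma$ is the corresponding average. Functions that agree almost everywhere are identified. Thus $\|P_\nu^t\|_\sigma=1$, and $\|G_\theta-G_{\theta'}\|_\sigma$ is twice a total variation distance. The *metric entropy* $\mathcal H(\xi)$ is the logarithm of the smallest size of a $\xi$-net inside $\mathcal V$ for the distance $\|P_\nu-P_{\nu'}\|$.

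Control and switching costs vary between applications, so we want the data to serve all costs. For $K'\le K$, a *$K'$-episode cost* is a measurable function of $K'$ trajectories with values in $[0,1]$. After rescaling, this includes the costs of Balazadeh et al. Let $N_{K,K'}(M,\varepsilon)$ be the least $N\ge1$ for which some algorithm does the following, for every $\theta^*$ with at most $M$ atoms. It observes at most $N$ teams, for $K$ episodes each. Then, with probability at least $2/3$, it outputs a rule that assigns to every $K'$-episode cost an $\varepsilon$-optimal, possibly randomized, policy.

Let $U$ be the linear span of $\{P_\nu:\nu\in\mathcal V\}$.

**Definition 1.** The *decoupling coefficient modulo rank $r$*, written $\kappa(r,\varepsilon)$, is the least $\kappa\in[1,\infty]$ such that

$$\mathbb E_{\nu\sim\rho}\sup_\pi\|P_\nu-q_\nu\|_\pi\ \le\ \varepsilon+\kappa\,\sup_\pi\mathbb E_{\nu\sim\rho}\|P_\nu-q_\nu\|_\pi \tag{1}$$

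for every population $\rho$, with any number of atoms, and every family $(q_\nu)$ contained in a subspace of $U$ of dimension at most $r$.

Picture a table with a row for each type and a column for each policy. The coefficient is large when part of this table is a low-rank table plus a residual that is substantial in a typical row, but small on average in every column.

## 4 Learning to Switch from Two or More Episodes per Team

Suppose that the learner keeps a distribution over candidate populations. Our key result says that, if no policy separates the candidates on average, then most candidates agree under all policies at once (proven in Appendix A.1).

**Theorem 2.** *Let $K\ge2$, $\eta\in(0,1]$ and $\varepsilon_0>0$. Let $\mu$ be a distribution on finitely many populations, each with at most $M$ atoms, and let $\rho=\mathbb E_{\theta\sim\mu}\theta$. If*

$$\sup_\sigma\mathbb E_{\theta\sim\mu}\|G_\theta-G_\rho\|_\sigma\le\eta, \tag{2}$$

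*then*

$$\mathbb E_{\theta\sim\mu}\|G_\theta-G_\rho\|\le 3KM^3\varepsilon_0+450\,K M^8\,\kappa(M,\varepsilon_0)\sqrt\eta .$$

The population $\rho$ may have very many atoms. However, two blocks of episodes from one team measure a Gram matrix. Under (2), this forces the types of $\rho$ to be nearly of rank $M$, on average under each policy. Inequality (1) makes the approximation uniform over policies for one episode, and an induction extends it to $\lfloor K/2\rfloor$ episodes. At most three such blocks cover the whole interaction, which avoids a dimension of $M^K$.

Given $\varepsilon,\delta\in(0,1)$, set

$$\kappa=\kappa\Big(M,\frac{\varepsilon}{100KM^3}\Big),\qquad \eta=\Big(\frac{\varepsilon}{15000\,KM^8\kappa}\Big)^2 .$$

Fix a smallest $\eta/(16K)$-net of $\mathcal V$. Let $\Theta$ consist of the populations that have at most $M$ atoms, all in the net, with weights that are multiples of $1/\lceil16M/\eta\rceil$. Put

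$$\Lambda=\log(2|\Theta|/\delta)=O\Big(M\,\mathcal H\big(\tfrac{\eta}{16K}\big)+M\log(M/\eta)+\log(1/\delta)\Big).$$

**Algorithm 1.**

1. Set $w(\theta)=1$ for all $\theta\in\Theta$, set $n=0$, and let $\mathcal L$ be an empty list.
2. While $w\not\equiv0$ and $n\eta^2/128+|\mathcal L|\log2\le\Lambda$, let $\mu\propto w$ and $\rho=\mathbb E_\mu\theta$, and do one of the following.
   - *Query.* If some $\sigma$ has $\mathbb E_\mu\|G_\theta-G_\rho\|_\sigma>\eta$, run it on a new team, observe the record $\omega$, and increase $n$ by one. Multiply each $w(\theta)$ by $e^{-\eta\ell(\theta)/16}$, where
   $$f_\theta=\mathbb E_{\theta'\sim\mu}\operatorname{sign}(G_{\theta'}-G_\theta),\qquad \ell(\theta)=f_\theta(\omega)-\int_\sigma f_\theta G_\theta .$$
   - *List.* Otherwise, append $\rho$ to $\mathcal L$, and set $w(\theta)=0$ whenever $\|G_\theta-G_\rho\|\le\varepsilon/8$.
3. For each pair $\rho,\rho'\in\mathcal L$, choose $\sigma$ and $|f|\le1$ with $\int_\sigma f(G_\rho-G_{\rho'})\ge\|G_\rho-G_{\rho'}\|-\varepsilon/6$. Use new teams to estimate all the means $\int_\sigma fG_{\theta^*}$ to within $\varepsilon/6$, with total failure probability $\delta/2$.
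4. Return the member $\hat\theta$ of $\mathcal L$ whose predicted means have the smallest maximum deviation from these estimates.

The algorithm has the following guarantee (proven in Appendix A.2).

**Theorem 3.** *Let $K\ge2$, and suppose that $\kappa$ and $\Lambda$ are finite. Algorithm 1 uses*

$$O\Big(\Lambda\,(KM^8\kappa/\varepsilon)^4+\Lambda^3/\varepsilon^2\Big)$$

*teams. With probability at least $1-\delta$, it returns $\hat\theta$ with $\|G_{\hat\theta}-G_{\theta^*}\|\le\varepsilon$. In particular, for $\delta=1/3$, this bounds $N_{K,K'}(M,2\varepsilon)$ for every $K'\le K$.*

**Remarks.** Balazadeh et al. measure regret against each team's own optimal policy. For per-step costs in $[0,1]$, let $R^\circ$ be the least expected regret on one team when $\theta^*$ is known. Every algorithm has expected regret at least $NR^\circ$, because each new type is independent of the past. If Algorithm 1 uses $N_0$ teams, then running it and committing to the resulting policy gives expected regret at most

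$$NR^\circ+T\big(N_0+(2\varepsilon+\delta)N\big).$$

When $\kappa$ and $\mathcal H$ are polynomial, taking $\varepsilon=\delta=N^{-c}$ for a small constant $c>0$ makes the excess $\mathrm{poly}\cdot N^{1-c}$. The term linear in $N$ is then exactly optimal.

## 5 Characterizing the Learnable Classes

The coefficient is also necessary, even for the weakest goal (proven in Appendix A.3).

**Theorem 4.** *For every class, all $K,r\ge1$ and $\varepsilon\in(0,1)$, with $m=(r+1)^K$,*

$$N_{K,1}\Big(m+1,\frac{\varepsilon}{64m}\Big)\ \ge\ \frac{\varepsilon^2\,\kappa(r,\varepsilon)}{1440\,(r+1)^{K+3}} .$$

The proof plants a type that has a large residual. It then adds $m$ other types that cancel every trace of the planted type's low-rank part in $K$ episodes.

**Corollary 5.** *Let $(\mathcal V_n)$ be a sequence of classes with $\mathcal H(\xi)\le\mathrm{poly}(n,1/\xi)$. The following are equivalent.*

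1. *$\kappa(r,\varepsilon)\le\mathrm{poly}(n,r,1/\varepsilon)$.*
2. *For some fixed $K\ge1$, $N_{K,1}(M,\varepsilon)\le\mathrm{poly}(n,M,1/\varepsilon)$.*
3. *$N_{2,1}(M,\varepsilon)\le\mathrm{poly}(n,M,1/\varepsilon)$.*
4. *$N_{K,K'}(M,\varepsilon)\le\mathrm{poly}(n,M,K,1/\varepsilon)$ for all $K\ge2$ and $K'\le K$.*

Theorem 3 gives $1\Rightarrow4$, the implications $4\Rightarrow3\Rightarrow2$ are immediate, and Theorem 4 gives $2\Rightarrow1$.

Two episodes cannot be replaced by one. Tabular classes satisfy the first condition by Theorem 6(a) below, while their $N_{1,1}$ is exponential in $M$ (Kwon et al., 2021).

## 6 Agents with Memory and Continuous States

We now bound $\kappa$ for three kinds of classes.

**(a) Linear classes.** The kernels $p_\nu(y\mid h,d)$ span a space of dimension $k$. For the tabular 2-layer MDP, $k\le|\mathcal S|^2|\mathcal A|D$. A volume argument gives $\mathcal H(\xi)\le k\log(1+2L/\xi)$.

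**(b) Coverable classes with hidden memory.** The observations are countable. An observed summary $x_t$, which determines $t$, is updated by a known function of $(x_t,d_t,y_t)$. There is also a hidden memory $z_t\in\{1,\dots,Z\}$, initialized afresh in each episode. A type consists of an initial law for $z_1$ and a kernel $p_\nu(y,z'\mid x,z,d)$. Each type separately satisfies two conditions.

- *Coverability:* $\sum_x\sup_\pi\Pr_\nu^\pi(x_t=x)\le C$ for all $t\le L$.
- *Revealing memory:* for each $x$, the matrix $O_x$ with entries $p_\nu(y\mid x,z,d)$, rows $(d,y)$ and columns $z$, has a left inverse $O_x^+$ of $\ell_1\to\ell_1$ norm at most $\lambda$. Here $\lambda\ge1$.

The second condition concerns the memory of a given type, and is automatic when $Z=1$. The type itself need not be revealed.

For example, suppose that the environment kernel $p(s'\mid s,a)$ has rank $k$, with unknown factors that may depend on the type. For each type, the possible laws of $s_t$ lie in a $k$-dimensional subspace of $\ell_1$. Expanding them in the basis of Lemma 8(b) gives $C\le k$ for $x_t=(t,s_t)$.

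The same example covers *semi-Markovian agents*, whose actions depend arbitrarily on everything since they last took control. Take $Z=1$. Let $x_t$ record the time, agent and state of the last handover, together with the observations since then. Given the first three, the likelihoods of these observations sum to one. Hence $C\le LDk$.

For a finite class of such models, $\mathcal H\le\log|\mathcal V|$, regardless of the number of states.

**(c) Gaussian classes.** Actions and states are real vectors, with $L'$ coordinates observed per episode. Given everything before it, denoted $h$, each coordinate is normal with variance one and mean $\langle v_\nu,\varphi(h)\rangle$. The feature map $\varphi$ is arbitrary, subject to $\|\varphi\|_2\le1$. The parameter $v_\nu\in\mathbb R^k$ has $\|v_\nu\|_2\le B$, where $B\ge1$. Here $\mathcal H(\xi)\le k\log(1+2BL'/\xi)$.

The following bounds are proven in Appendix A.4.

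**Theorem 6.** *For $\varepsilon\in(0,1)$, the three kinds of classes satisfy, respectively,*

- *(a) $\kappa(r,\varepsilon)\le1+2Lr(k+1)$;*
- *(b) $\kappa(r,\varepsilon)=O(r^7\lambda^2D^4L^2CZ/\varepsilon^4)$;*
- *(c) $\kappa(r,\varepsilon)=O(r^{13}(kL'B)^2/\varepsilon^9)$.*

*In each case and for every $K\ge2$, the number of teams needed is therefore polynomial in $M$, $K$, $1/\varepsilon$, the metric entropy and the class parameters above.*

Each of these families is learnable for a single team, but that alone is not enough (proven in Appendix A.5).

**Proposition 7.** *Let $n\ge12$, $L=1$, $\mathcal V=\mathcal D=\{\pm1\}^n$ and $y\in\{0,1\}$. Let $p_\nu(1\mid d)=\psi(\langle\nu,d\rangle/n)$, where*

$$\psi(x)=\tfrac12+\tfrac x4+\tfrac14\big(x-\tfrac12\big)_+ .$$

*A single type can be identified from $O(n^3\log n)$ episodes, but $\kappa(n+1,1/8)\ge e^{n/8}/8$.*

This is a generalized linear model whose link has slopes between $1/4$ and $1/2$. By Corollary 5, its mixtures are not polynomially learnable for any fixed $K$.

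## 7 Conclusions and Future Work

For classes of polynomial metric entropy, one single-episode coefficient decides whether a population of teams can be learned from short interactions. When it is polynomial, two episodes per team suffice, even though the types may remain unidentifiable.

The optimal exponents remain open. So does computation, since planning in a known latent MDP is already hard (see Chen et al., 2024). Our lower bound concerns learning for all trajectory costs at once, and a particular cost may be easier. It would also be valuable to let types drift between episodes.

## A Proofs

Each linear-algebraic argument involves finitely many types, so we work in finite-dimensional subspaces of $U^{\otimes t}$. We use three conventions.

- A *test* is a linear functional $\phi$ with $|\phi(u)|\le\|u\|$.
- For a random vector $X$ with finitely many values, $[X]=\sup_\sigma\mathbb E\|X\|_\sigma$.
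- A random vector is *$r$-bounded* if it equals $\sum_{i\le r}\alpha_ib_i$, with deterministic $\|b_i\|\le1$ and random $|\alpha_i|\le1$.

Their basic properties are Lemmas 8 and 9 in Appendix B.

### A.1 Proof of Theorem 2

Let $\bar K=\lfloor K/2\rfloor$, $\kappa=\kappa(M,\varepsilon_0)$ and $\gamma=18M^3\sqrt\eta$. Throughout, $\theta\sim\mu$ and $\nu\sim\rho$. For each $1\le t\le\bar K$, we first construct an $M$-bounded $q^t_\nu\in U^{\otimes t}$ such that

$$\Delta^t_\nu=P^t_\nu-q^t_\nu\quad\text{satisfies}\quad[\Delta^t_\nu]\le\gamma. \tag{3}$$

Fix $t$. Since $2t\le K$, marginalizing (2) gives $[G^{2t}_\theta-G^{2t}_\rho]\le\eta$.

— *All tests are close to one subspace.* View a test as the function $\nu\mapsto\phi(P^t_\nu)$. Then $(\phi\otimes\phi')(G^{2t}_\theta)$ is the inner product of $\phi$ and $\phi'$ in $L^2(\theta)$.

Take any tests $\phi_0,\dots,\phi_M$. By Lemmas 8(a) and 9(d), some $\theta$ in the support of $\mu$ satisfies

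$$\sum_{i,j}\big|(\phi_i\otimes\phi_j)(G^{2t}_\theta-G^{2t}_\rho)\big|\le(M+1)^2\eta .$$

As $\theta$ has at most $M$ atoms, some combination $\sum_i c_i\phi_i$ with $\max_i|c_i|=1$ vanishes on them. Its squared norm in $L^2(\rho)$ is then at most $(M+1)^2\eta$. Hence one of the $M+1$ tests is within $(M+1)\sqrt\eta$ of the span of the others in $L^2(\rho)$.

By compactness, choose $M$ tests that span a parallelepiped of maximal volume $v$ in $L^2(\rho)$. Suppose that $v>0$, and let $V$ be their span. Adding a test $\phi$ gives an $(M+1)$-dimensional volume of $v\cdot\operatorname{dist}(\phi,V)$. By the previous paragraph and maximality, this volume is at most $v(M+1)\sqrt\eta$. Thus

$$\operatorname{dist}(\phi,V)\le(M+1)\sqrt\eta\quad\text{for every test }\phi.$$

If $v=0$, the same holds with $V$ the span of all tests, which has dimension less than $M$.

Let $(\psi_i)$ be an orthonormal basis of $V$, and define

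$$\bar q_\nu=\sum_i\psi_i(\nu)\,\mathbb E_{\nu'\sim\rho}\big(\psi_i(\nu')P^t_{\nu'}\big).$$

These vectors lie in a space $W$ of dimension at most $M$. The function $\nu\mapsto\phi(\bar q_\nu)$ is the orthogonal projection of $\phi$ onto $V$. Therefore

$$\mathbb E|\phi(P^t_\nu-\bar q_\nu)|\le(M+1)\sqrt\eta\quad\text{for every test }\phi. \tag{4}$$

— *From tests to norms.* Fix a $t$-episode policy $\sigma$, and let $\sigma\sigma$ run it twice. Choose $\theta_0$ in the support of $\mu$ with $\|G^{2t}_{\theta_0}-G^{2t}_\rho\|_{\sigma\sigma}\le\eta$. Let $W_0$ be the span of the $P^t_{\nu'}$ over the atoms $\nu'$ of $\theta_0$. Let $u_\nu\in W_0$ be nearest to $P^t_\nu$ in $\|\cdot\|_\sigma$, at distance $e_\nu$.

By $L^1$ duality, for each $\nu$ there is $|f|\le1$ such that $\phi(u)=\int_\sigma fu$ vanishes on $W_0$ and $\phi(P_\nu^t)=e_\nu$. For every $\theta$, it follows that

$$\theta(\nu)e_\nu^2\le(\phi\otimes\phi)(G^{2t}_\theta)=(\phi\otimes\phi)(G^{2t}_\theta-G^{2t}_{\theta_0})\le\|G^{2t}_\theta-G^{2t}_{\theta_0}\|_{\sigma\sigma}.$$

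Summing over the atoms of $\theta$ and averaging over $\mu$ gives $\mathbb Ee_\nu^2\le2M\eta$.

Apply Lemma 8(b) to $W+W_0$ and the single seminorm $\|\cdot\|_\sigma$. We obtain $2M$ functionals with $|\phi_i|\le\|\cdot\|_\sigma$ everywhere and $\|u\|_\sigma\le\sum_i|\phi_i(u)|$ on $W+W_0$. Taking $u=u_\nu-\bar q_\nu$ yields

$$\|P^t_\nu-\bar q_\nu\|_\sigma\le(2M+1)e_\nu+\sum_i|\phi_i(P_\nu^t-\bar q_\nu)| .$$

By (4), the expectation is at most

$$(2M+1)\sqrt{2M\eta}+2M(M+1)\sqrt\eta\le9M^2\sqrt\eta .$$

The vectors $\bar q_\nu$ do not depend on $\sigma$, so $[P^t_\nu-\bar q_\nu]\le9M^2\sqrt\eta$. Let $J$ be the map of Lemma 8(b) for $W$ and the norm $\|\cdot\|$, and set $q_\nu^t=JP_\nu^t$. This vector is $M$-bounded, and Lemma 8(d) proves (3).

— *Uniformity over policies.* We now drop the subscript $\nu$. By (1) and (3), $\mathbb E\|\Delta^1\|\le\varepsilon_0+\kappa\gamma$. For $t<\bar K$, put $R^t=q^t\otimes q^1-q^{t+1}$. Then

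$$\Delta^{t+1}=\Delta^t\otimes P+q^t\otimes\Delta^1+R^t. \tag{5}$$

Solving (5) for $R^t$ and using (3) and Lemma 9 gives $[R^t]\le(M+2)\gamma$. The vector $R^t$ lies in a fixed space of dimension at most $M^2+M$. Lemma 8(c) therefore gives $\mathbb E\|R^t\|\le6M^3\gamma$. Taking norms in (5),

$$\mathbb E\|\Delta^{t+1}\|\le\mathbb E\|\Delta^t\|+M(\varepsilon_0+\kappa\gamma)+6M^3\gamma .$$

Hence $\mathbb E\|\Delta^t\|\le t\xi$ for all $t\le\bar K$, where $\xi=M\varepsilon_0+7\kappa M^3\gamma$.

— *Joining the blocks.* Let $j=K-2\bar K\in\{0,1\}$, with the conventions $P^0=q^0=1$ and $\Delta^0=0$. Put $Q=q^{\bar K}\otimes q^{\bar K}\otimes q^j$ and $E=P^K-Q$. Then

$$E=\Delta^{\bar K}\otimes P^{K-\bar K}+q^{\bar K}\otimes\Delta^{\bar K}\otimes P^j+q^{\bar K}\otimes q^{\bar K}\otimes\Delta^j .$$

Lemma 9 gives $[E]\le3M^2\gamma$ and $\mathbb E\|E\|\le3M^2\bar K\xi$.

The vector $X_\theta=\sum_\nu(\theta-\rho)(\nu)Q_\nu$ lies in a fixed space of dimension at most $M^3$. It differs from $G_\theta-G_\rho$ by $\sum_\nu(\theta-\rho)(\nu)E_\nu$. Since $\mathbb E_\mu\theta=\rho$, we have $[X_\theta]\le\eta+2[E]\le7M^2\gamma$. By Lemma 8(c),

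$$\mathbb E\|G_\theta-G_\rho\|\le7M^5\gamma+2\,\mathbb E\|E\|\le3KM^3\varepsilon_0+25K\kappa M^5\gamma .$$

Substituting the value of $\gamma$ completes the proof. ∎

### A.2 Proof of Theorem 3

Telescoping gives $\|P_\nu^K-P_{\nu'}^K\|\le K\|P_\nu-P_{\nu'}\|$. Rounding the atoms and weights of $\theta^*$ therefore produces $\theta_0\in\Theta$ with $\|G_{\theta_0}-G_{\theta^*}\|\le\eta/8$. Let $\beta=\eta/16$.

— *List steps.* Here (2) holds, so Theorem 2 gives $\mathbb E_\mu\|G_\theta-G_\rho\|\le0.06\,\varepsilon\le\varepsilon/16$. By Markov's inequality, the step removes at least half of the total weight.

— *Query steps.* Antisymmetry gives $\mathbb E_\mu f_\theta(\omega)=0$ for every $\omega$. Exchanging the independent draws $\theta,\theta'\sim\mu$, and then using Jensen's inequality,

$$\mathbb E_\mu\ell(\theta)=\mathbb E\int_\sigma\operatorname{sign}(G_\theta-G_{\theta'})\,G_\theta=\tfrac12\mathbb E\|G_\theta-G_{\theta'}\|_\sigma\ge\eta/2 .$$

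Since $|\ell|\le2$, Hoeffding's lemma shows that the logarithm of the total weight falls by at least $\beta\eta/2-2\beta^2=3\eta^2/128$.

Given the past, $\ell(\theta_0)$ has mean at most $\eta/8$ and lies in an interval of length two. The conditional expectation of $e^{\beta\ell(\theta_0)}$ is thus at most $e^{\beta\eta/8+\beta^2/2}\le e^{2\eta^2/128}$. By Ville's inequality, with probability at least $1-\delta/2$,

$$\log w(\theta_0)\ge-2n\eta^2/128-\log(2/\delta)$$

for as long as $\theta_0$ has not been removed.

On the other hand, the logarithm of the total weight is at most $\log|\Theta|-3n\eta^2/128-|\mathcal L|\log2$. Together, these bounds imply the condition of the loop. So the loop cannot end before it removes $\theta_0$. At that moment it lists some $\rho$ with $\|G_\rho-G_{\theta^*}\|\le\varepsilon/8+\eta/8\le\varepsilon/6$.

— *Selection.* If the estimates in step 3 are accurate, the maximum deviation of $\rho$ is at most $\varepsilon/3$. The same is then true of $\hat\theta$. The function chosen for this pair shows that $\|G_{\hat\theta}-G_\rho\|\le5\varepsilon/6$. Hence $\|G_{\hat\theta}-G_{\theta^*}\|\le\varepsilon$.

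The loop uses at most $128\Lambda/\eta^2+1$ teams, and $|\mathcal L|=O(\Lambda)$. By Hoeffding's inequality, step 3 uses $O(\Lambda^3/\varepsilon^2)$ teams. Finally, for every cost and policy, the expected costs under $\hat\theta$ and $\theta^*$ differ by at most $\varepsilon/2$. An $\varepsilon$-optimal policy for $\hat\theta$ is therefore $2\varepsilon$-optimal for $\theta^*$. ∎

### A.3 Proof of Theorem 4

The claim is trivial if $\kappa(r,\varepsilon)\le2r$. Otherwise, fix $2r\le\kappa'<\kappa(r,\varepsilon)$, and suppose that an algorithm succeeds with $N$ teams.

— *Normalizing the witness.* Take $\rho$ and $(q_\nu)$ that violate (1) with constant $\kappa'$, and let $\gamma_0=[P_\nu-q_\nu]$. Let $J=\sum_i\phi_i(\cdot)b_i$ be the map of Lemma 8(b) for the span of the $q_\nu$. Replace $q_\nu$ by $JP_\nu$, and put $\Delta_\nu=P_\nu-JP_\nu$. Then $q_\nu$ is $r$-bounded and $\|\Delta_\nu\|\le r+1$. By Lemma 8(d),

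$$r+1\ge\mathbb E\|\Delta_\nu\|>\varepsilon+(\kappa'-r)\gamma_0,\qquad[\Delta_\nu]\le(r+1)\gamma_0 .$$

So $\gamma_0\le2(r+1)/\kappa'$, and the event $\|\Delta_\nu\|>\varepsilon/2$ has probability at least $\varepsilon/(2(r+1))$. Condition $\rho$ on this event. We now have

$$\|\Delta_\nu\|>\varepsilon/2\ \text{ on the support of }\rho,\qquad[\Delta_\nu]\le\gamma:=\frac{4(r+1)^3}{\varepsilon\kappa'} .$$

— *Planting a type.* Let $F\subseteq L^1(\rho)$ be the space of polynomials of degree at most $K$ in $\phi_1(P_\nu),\dots,\phi_r(P_\nu)$. It contains the constants, and $\dim F\le m$.

Apply Lemma 8(b) to $F$ with the norm of $L^1(\rho)$, and let $s$ be the sum of the absolute values of the basis functions. Then $\mathbb E_\rho s\le m$, and $|f(\nu)|\le s(\nu)\,\mathbb E_\rho|f|$ for all $f\in F$. By the Hahn–Banach theorem, each $\nu$ has a function $g_\nu$ with

$$|g_\nu|\le s(\nu),\qquad\mathbb E_\rho(g_\nu f)=f(\nu)\quad\text{for all }f\in F.$$

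Draw $\nu$ from $\rho$ conditioned on $s(\nu)\le2m$. This event has probability at least $1/2$. The measure $(1-g_\nu/(2m))\rho$ then lies between $0$ and $2\rho$.

The nonnegative measures on the support of $\rho$ that have the same integrals on $F$ as this measure form a polytope. Each vertex has at most $m$ atoms. Draw a vertex $\chi$ whose conditional mean is $(1-g_\nu/(2m))\rho$, and set

$$\theta=\chi+\frac1{2m}\delta_\nu .$$

By construction, $\theta$ and $\rho$ give the same integral to every $f\in F$. In particular, $\theta$ is a population with at most $m+1$ atoms, and

$$\sum_{\nu'}(\theta-\rho)(\nu')\,q_{\nu'}^{\otimes t}=0\quad\text{for all }t\le K. \tag{6}$$

Let $\mu$ be the law of $\theta$. We also have $\mathbb E_\mu\theta\le3\rho$.

— *The data do not reveal $\theta$.* Write

$$P^K-q^{\otimes K}=\sum_{t=0}^{K-1}q^{\otimes t}\otimes\Delta\otimes P^{K-1-t}.$$

Under $\rho$, Lemma 9 gives $[P^K-q^{\otimes K}]\le\sum_{t<K}r^t\gamma\le m\gamma$. By (6) and $\mathbb E_\mu\theta\le3\rho$, we get $[G_\theta-G_\rho]\le4m\gamma$.

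Now run the algorithm on the population $\rho$, and let $\sigma_1,\dots,\sigma_N$ be its policies. They are independent of $\theta$. Replacing one team at a time bounds the total variation distance between the runs under $\theta$ and $\rho$ by $\frac12\sum_i\mathbb E\|G_\theta-G_\rho\|_{\sigma_i}$. The average of this bound over $\mu$ is at most $2Nm\gamma$.

— *No rule serves most $\theta$.* Let $\theta'\sim\mu$ be independent of $(\nu,\chi)$. Choose a test $\phi$, depending only on $\nu$, with $\phi(\Delta_\nu)\ge\varepsilon/2$. By (6) with $t=1$,

$$\|G^1_\theta-G^1_{\theta'}\|\ge\frac{\varepsilon}{4m}-Y,\qquad Y=\sum_{\nu'}(\chi+\theta')(\nu')\,|\phi(\Delta_{\nu'})| .$$

Given $\nu$, the mean of $\chi+\theta'$ is at most $5\rho$, so $\mathbb EY\le5\gamma$. Hence

$$\Pr\Big(\|G^1_\theta-G^1_{\theta'}\|\le\frac{\varepsilon}{8m}\Big)\le\frac{40m\gamma}{\varepsilon}.$$

By Lemma 10, any fixed rule is $\varepsilon/(64m)$-optimal for all costs on a set of populations of $\mu$-measure at most $\sqrt{40m\gamma/\varepsilon}$.

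Combining the last two steps,

$$\tfrac23\le\sqrt{40m\gamma/\varepsilon}+2Nm\gamma .$$

One of the two terms is at least $1/3$. In either case $1/\gamma\le360mN/\varepsilon$, that is, $\kappa'\le1440(r+1)^{K+3}N/\varepsilon^2$. Let $\kappa'$ increase to $\kappa(r,\varepsilon)$. ∎

### A.4 Proof of Theorem 6

For $u\in U$ and a prefix $h$, write $u(h)$ for the marginal, which is the same linear combination of the $P_\nu(h)$. Marginalizing does not increase $\|\cdot\|_\pi$. In particular, $|u(\emptyset)|\le\|u\|_\pi$ for every $\pi$. Each part uses a linear operator that annihilates a given type.

— *Linear classes.* Put

$$\mathcal R_\nu u(h,d,y)=u(h,d,y)-u(h)\,p_\nu(y\mid h,d).$$

Let $|\mathcal R_\nu u|_\pi$ be its $L^1$ norm under $\pi$, summed over the $L$ steps. Induction over the steps gives

$$\|u\|_\pi\le|u(\emptyset)|+|\mathcal R_\nu u|_\pi,$$

and the triangle inequality gives $|\mathcal R_\nu u|_\pi\le2L\|u\|_\pi$.

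Let $\Delta_\nu=P_\nu-q_\nu$, as in Definition 1. Then $\mathcal R_\nu\Delta_\nu=-\mathcal R_\nu q_\nu$ lies in a fixed space of dimension at most $r(k+1)$. Lemma 8(c), applied to the seminorms $|\cdot|_\pi$, gives $\mathbb E\|\Delta_\nu\|\le(1+2Lr(k+1))[\Delta_\nu]$.

For the other two parts, we verify the hypothesis of Lemma 12 and use its notation.

— *Coverable classes with hidden memory.* Fix $j$, and use the matrices $O_x^+$ of the type $\nu_j$. For a nonterminal history $h$ with summary $x$, define

$$\beta_u(h)=O_x^+\big(u(h,d,y)\big)_{d,y}.$$

For a complete trajectory, put $\beta_u(\tau)=u(\tau)$.

Let $\Gamma_{x,d,y}$ be the matrix with entries $p_{\nu_j}(y,z'\mid x,z,d)$, with rows $z'$ and columns $z$. At the last step, replace it by the sum of its rows. Then $\sum_y\|\Gamma_{x,d,y}v\|_1\le\|v\|_1$. Define

$$R_u(h,d,y)=\beta_u(h,d,y)-\Gamma_{x,d,y}\,\beta_u(h).$$

For $u=P_{\nu_j}$ and nonterminal $h$, the vector $\beta_u(h)$ is the joint likelihood of $h$ and the current memory. So $R_u=0$ for this $u$.

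Let $F_j(\pi,x)$ be the sum of $\|R_{g_j}(h,d,y)\|_1$ over all $d$ and $y$, and over all nonterminal $h$ that have summary $x$ and are consistent with $\pi$. Induction over the steps gives

$$\|g_j\|_\pi\le\|\beta_{g_j}(\emptyset)\|_1+\sum_xF_j(\pi,x). \tag{7}$$

Let $\bar u(h)$ be the total mass of $|u|$ on completions of $h$ when all remaining decisions are uniformly random. Then $|u(h)|\le\bar u(h)$ and $\sum_{d,y}\bar u(h,d,y)=D\,\bar u(h)$. Hence

$$\|\beta_u(h)\|_1\le\lambda D\,\bar u(h),\qquad\sum_{d,y}\|R_u(h,d,y)\|_1\le2\lambda D^2\,\bar u(h).$$

Let $\pi^\circ$ choose $t\le L$ uniformly, follow $\pi$ before step $t$, and decide uniformly from then on. The last display implies

$$\|\beta_{g_j}(\emptyset)\|_1+\sum_xF_j(\pi,x)\le3\lambda D^2L\,\|g_j\|_{\pi^\circ}. \tag{8}$$

Applying the same display to each $P_{\nu'_l}$ gives

$$F_j(\pi,x)\le2\lambda D^2\sum_l\Pr\nolimits^\pi_{\nu'_l}(x\text{ is visited}). \tag{9}$$

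Let $v(h)\in\mathbb R^{mZ}$ list the joint likelihoods of $h$ and the current memory under $\nu'_1,\dots,\nu'_m$. Each coordinate of $R_{g_j}(h,d,y)$ is linear in $v(h)$, with coefficients that depend on $h$ only through $x$. Therefore $F_j(\pi,x)$ is a sum of values of the seminorm

$$\Phi_{\pi,x}(b)=\sum_{h}|\langle b,v(h)\rangle|$$

at points $b$ that do not depend on $\pi$. Here $h$ ranges over the same histories as in $F_j(\pi,x)$, and the seminorm does not depend on $j$.

By Lemma 11, for each $x$, all but $mZ$ indices $j$ satisfy $F_j(\pi_j,x)\le\sum_{i\ne j}F_j(\pi_i,x)$. Bound the exceptions by (9) and sum over $x$, using coverability. With (7) and (8), this yields

$$\sum_j\|g_j\|_{\pi_j}\le2\lambda D^2LCZm^2+3\lambda D^2L\sum_{j}\sum_{i\ne j}\|g_j\|_{\pi_i^\circ}.$$

Lemma 12 applies with $n=\lceil4\lambda D^2LCZm^2/\varepsilon\rceil$ and $a=3\lambda D^2L$, which proves (b).

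— *Gaussian classes.* Fix $j$ and the past $h$ of a coordinate. Write $g(y)=g_j(h,y)$ and $c=\langle v_{\nu_j},\varphi(h)\rangle$. Differentiating the normal densities gives

$$\mathcal Tg(y):=g'(y)+(y-c)g(y)=\sum_lP_{\nu'_l}(h,y)\,\langle b_{jl},\varphi(h)\rangle,$$

where $b_{jl}=c_{jl}(v_{\nu'_l}-v_{\nu_j})$. Take the $L^1$ norm of the right side under $\pi$ and sum over the $L'$ coordinates. The result is $\Phi_\pi(b_j)$, where $b_j=(b_{jl})_l$ and $\Phi_\pi$ is a seminorm on $\mathbb R^{mk}$ that does not depend on $j$.

We use the Gaussian $L^1$ Poincaré inequality (Pisier, 1986). If $Y$ is normal with variance one, $f$ is smooth, and $f(Y)$ and $f'(Y)$ are integrable, then $\mathbb E|f(Y)-\mathbb Ef(Y)|\le2\,\mathbb E|f'(Y)|$. Apply it with $Y$ of mean $c$, and with $f$ equal to $g$ divided by the density of $Y$. This gives $\|g\|_1\le|g_j(h)|+2\|\mathcal Tg\|_1$. By induction over the coordinates,

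$$\|g_j\|_\pi\le|g_j(\emptyset)|+2\,\Phi_\pi(b_j). \tag{10}$$

For a converse, let $A(h)=P_{\nu_j}(h)+\sum_lP_{\nu'_l}(h)$ and $R\ge1$. Taylor's formula with step $1/R$ gives

$$\|g'\|_1\le2R\|g\|_1+\|g''\|_1/(2R)\le2R\|g\|_1+A(h)/R .$$

Since $|y-c|\le R+(y-c)^2/R$, we also have $\|(y-c)g\|_1\le R\|g\|_1+(1+4B^2)A(h)/R$. Integrating over $h$ and summing over the coordinates,

$$\Phi_\pi(b_j)\le3L'R\,\|g_j\|_\pi+6L'B^2(m+1)/R. \tag{11}$$

By Lemma 11, (10) and (11), all but $mk$ indices $j$ satisfy

$$\|g_j\|_{\pi_j}\le7L'R\sum_{i\ne j}\|g_j\|_{\pi_i}+12nL'B^2(m+1)/R .$$

For each exception, use $\|g_j\|\le m+1$. Lemma 12 then applies with $\pi^\circ=\pi$ and

$$n=\lceil4km(m+1)/\varepsilon\rceil,\qquad R=48nL'B^2(m+1)/\varepsilon,\qquad a=7L'R .$$

This proves (c). ∎

### A.5 Proof of Proposition 7

Changing $d_i$ from $-1$ to $1$ changes the mean by at least $1/(2n)$, with sign $\nu_i$. So $O(n^2\log n)$ episodes per coordinate identify $\nu$.

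Let $\rho$ be uniform. Write $x=\langle\nu,d\rangle/n$, $b(x)=\frac14(x-\frac12)_+$ and $\bar b=\mathbb E_\rho b(x)$. The number $\bar b$ does not depend on $d$, and Hoeffding's inequality gives $\bar b\le e^{-n/8}/8$.

By symmetry and strict monotonicity of $\psi$, the function $u_i=\mathbb E_\rho(\nu_iP_\nu)$ equals $cd_i$ at $y=1$ and $-cd_i$ at $y=0$, for some $c>0$. Put

$$q_\nu=G^1_\rho+\frac1{4cn}\sum_i\nu_iu_i .$$

These vectors lie in a space of dimension at most $n+1$, and $\|P_\nu-q_\nu\|_d=2|b(x)-\bar b|$. For each $d$, the mean of this quantity is at most $4\bar b\le e^{-n/8}/2$. At $d=\nu$, it equals $1/4-2\bar b\ge3/16$. Substituting in (1) gives $\kappa(n+1,1/8)\ge e^{n/8}/8$. ∎

## B Useful lemmas

**Lemma 8.** *Consider a finite-dimensional space with any family of seminorms $\|\cdot\|_\sigma$ whose supremum $\|\cdot\|$ is finite. Let $W$ be a subspace of dimension at most $r$.*

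- *(a) Every test satisfies $\mathbb E|\phi(X)|\le[X]$.*
- *(b) There are tests $\phi_1,\dots,\phi_r$ and vectors $b_i\in W$, with $\|b_i\|\le1$, such that $J=\sum_i\phi_i(\cdot)b_i$ satisfies $\|u-Ju\|=0$ on $W$.*
- *(c) $\mathbb E\|JX\|\le r[X]$. In particular, $\mathbb E\|X\|\le r[X]$ if $X$ takes values in $W$.*
- *(d) Let $q$ take values in $W$, and put $\Delta=X-q$ and $\Delta'=X-JX$. Then $\mathbb E\|\Delta'-\Delta\|\le r[\Delta]$ and $[\Delta']\le(r+1)[\Delta]$.*

*Proof.* Part (a) is clear for functionals dominated by a single $\|\cdot\|_\sigma$. By the bipolar theorem, the tests form the closed convex hull of these functionals, and the inequality passes to that hull.

For (b), factor out the vectors of norm zero. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $W$, extend the functionals by the Hahn–Banach theorem, and pad with zeros.

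Part (c) follows from (a) and $\|JX\|\le\sum_i|\phi_i(X)|$. Part (d) follows from (c), because $\Delta'=\Delta-J\Delta$ up to a vector of norm zero. ∎

**Lemma 9.** *For functions of consecutive blocks of episodes, and arbitrarily dependent random vectors, the following hold.*

- *(a) $\|u\otimes v\|\le\|u\|\,\|v\|$.*
- *(b) $[X\otimes P_\nu^t]\le[X]$.*
- *(c) If $q$ is $r$-bounded, then $\|q\|\le r$ and $[q\otimes X]\le r[X]$.*
- *(d) A tensor product of tests is a test.*

*Proof.* Let $\sigma'$ be the restriction of $\sigma$ to the first block, and let $\sigma_\omega$ be its continuation after the record $\omega$. Then

$$\|u\otimes v\|_\sigma=\int_{\sigma'}|u(\omega)|\,\|v\|_{\sigma_\omega}.$$

This proves (a) and (b). For deterministic $b$, taking expectations gives $[b\otimes X]\le\|b\|\,[X]$. Part (c) follows because $\|q\otimes X\|_\sigma\le\sum_i\|b_i\otimes X\|_\sigma$.

Part (d) holds for functionals of the form $u\mapsto\int_\sigma fu$ with $|f|\le1$, by running the two policies in succession. It extends to their closed convex hulls by bilinearity. ∎

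**Lemma 10.** *If one rule is $\varepsilon$-optimal for all single-episode costs under both $\theta$ and $\theta'$, then $\|G^1_\theta-G^1_{\theta'}\|\le8\varepsilon$.*

*Proof.* Fix $\pi$, and let $f$ be the indicator of $G^1_\theta>G^1_{\theta'}$. Under $\pi$, write its means in $\theta$ and $\theta'$ as $a+b$ and $a-b$. Then $4b=\|G^1_\theta-G^1_{\theta'}\|_\pi$.

Define a cost that equals $f$ on trajectories consistent with $\pi$. Let it equal $a$ if the first decision differs from that of $\pi$, and $1$ otherwise. A policy that starts as $\pi$ does gains nothing by deviating later.

Suppose that the rule's policy for this cost takes the first decision of $\pi$ with probability $\alpha$. Its excess cost is at least $\alpha b$ under $\theta$, and at least $(1-\alpha)b$ under $\theta'$. Hence $b\le2\varepsilon$. ∎

**Lemma 11.** *Among any seminorms $\Phi_1,\dots,\Phi_n$ on $\mathbb R^p$, all but at most $p$ satisfy $\Phi_j\le\sum_{i\ne j}\Phi_i$ everywhere.*

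*Proof.* For each exception $j$, choose a point $b_j$ where the inequality fails. Choose a linear functional with $|\ell_j|\le\Phi_j$ and $\ell_j(b_j)=\Phi_j(b_j)$. The matrix $(\ell_i(b_j))$, indexed by the exceptions, is strictly diagonally dominant by columns, so it is invertible. Its rank is at most $p$. ∎

**Lemma 12.** *Let $m=\lceil2r(r+1)/\varepsilon\rceil$. Suppose that there are $n\ge2$, $a\ge0$ and a map $\pi\mapsto\pi^\circ$ into finite mixtures of policies, with the following property. For all types $\nu'_1,\dots,\nu'_m,\nu_1,\dots,\nu_n$, all policies $\pi_1,\dots,\pi_n$, and all*

$$g_j=c_{j0}P_{\nu_j}+\sum_{l=1}^mc_{jl}P_{\nu'_l}$$

*with coefficients in $[-1,1]$, we have*

$$\sum_j\|g_j\|_{\pi_j}\le\frac{n\varepsilon}2+a\sum_j\sum_{i\ne j}\|g_j\|_{\pi_i^\circ}.$$

*Then $\kappa(r,\varepsilon)\le r+(r+1)(m+1)(an+1)$.*

*Proof.* Take $\rho$ and $(q_\nu)$ as in Definition 1, and let $\gamma_0=[P_\nu-q_\nu]$. Replace $q_\nu$ by $JP_\nu$, and put $\Delta_\nu=P_\nu-JP_\nu$. By Lemma 8(d), this changes the left side of (1) by at most $r\gamma_0$. Moreover, $\|\Delta_\nu\|\le r+1$ and $[\Delta_\nu]\le\gamma:=(r+1)\gamma_0$.

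Fix any assignment $\nu\mapsto\pi_\nu$. Draw all $m+n$ types independently from $\rho$, and set $\pi_j=\pi_{\nu_j}$. Call $j$ *spanned* if $q_{\nu_j}=\sum_l\alpha_lq_{\nu'_l}$ with all $|\alpha_l|\le1$.

Among any $m+1$ vectors in dimension $r$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. By exchangeability, $j$ therefore fails to be spanned with probability at most $r/(m+1)$.

If $j$ is not spanned, set $g_j=0$. Otherwise, set

$$g_j=P_{\nu_j}-\sum_l\alpha_lP_{\nu'_l}=\Delta_{\nu_j}-\sum_l\alpha_l\Delta_{\nu'_l}.$$

For $i\ne j$, the policy $\pi_i^\circ$ is independent of $\nu_j$ and of the $\nu'_l$. Hence $\mathbb E\|g_j\|_{\pi_i^\circ}\le(m+1)\gamma$. Since $\pi_j$ is independent of the $\nu'_l$, we also have

$$\mathbb E\|\Delta_{\nu_j}\|_{\pi_j}\le\mathbb E\|g_j\|_{\pi_j}+m\gamma+\frac{r(r+1)}{m+1}.$$

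Average over $j$ and apply the hypothesis. This gives $\mathbb E\|\Delta_\nu\|_{\pi_\nu}\le\varepsilon+(m+1)(an+1)\gamma$. Taking the supremum over assignments and adding $r\gamma_0$ proves the claim. ∎
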